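# Learning Artificial Competition from One Past Auction by Making Every Bid a Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The artificial competitor that a bidder faces in a VCG auction may be chosen after the other bids are revealed. Balcan, Prasad, and Sandholm (2025) call learning algorithms that do this *instance adaptive*. We ask how much data this freedom saves, and show that it saves a factor of $n$, the number of bidders. First, for independent bidders with arbitrary valuations bounded by $H$, we give a truthful auction that uses $K$ past auctions to earn $(1-\varepsilon)\mathsf{OPT}-H\ln|\mathcal F|/(\varepsilon K)$ against any finite class $\mathcal F$ of competitor rules. In a large market one past auction is therefore enough, even when supply is limited and revenue does not concentrate. Two are enough for classes of bounded pseudodimension. Next, we prove that the resulting regret is optimal for finite classes, that learners who fix their competitors in advance can need $n$ times as much data, and that the one past auction cannot be dispensed with. Finally, we consider bidders who are correlated through a hidden state. We learn a near-optimal competitive auction from a number of unlabeled past auctions that does not grow with $n$, without any identifiability assumption.

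## 1 Introduction

The Vickrey–Clarke–Groves (VCG) auction allocates efficiently but can earn very little. Balcan, Prasad, and Sandholm (2025), henceforth BPS, raise its revenue by pricing each bidder against an artificial competitor. In their $\boldsymbol f$-VCG auctions, a bidder's competitor is a function of the other bids. BPS learn competitors from past auctions, and they emphasize that their algorithm optimizes after seeing those bids. This feature does not improve their rate of learning. Error $\varepsilon H$ per bidder takes on the order of $1/\varepsilon^2$ past auctions, as it does for conventional methods. A seller who runs large auctions infrequently has many bids on file but few auctions.

The question we study is: *for an instance-adaptive learner, is the unit of data an auction or a bid?* There are two reasons to expect that it is an auction. First, one bid can move every price in a combinatorial auction, so the $n$ payments can be perfectly correlated even when the bidders are independent. Second, the other bidders' payments depend on bidder $i$'s bid, so using them to choose her competitor breaks incentive compatibility. We show that the unit of data is nevertheless a bid.

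### Summary of Contributions and Related Work

**Learning from one auction** We convert any online learning algorithm into an $\boldsymbol f$-VCG auction that gets $nK$ rounds of learning out of $K$ past auctions. Its expected regret against a finite class $\mathcal F$ is at most $H\sqrt{8n\ln|\mathcal F|/K}$, whereas uniform convergence gives $O(nH\sqrt{\ln|\mathcal F|/K})$. For infinite classes, the pseudodimension replaces $\ln|\mathcal F|$ up to a logarithmic factor.

**The value of instance adaptivity** No truthful learner improves our finite-class bound by more than a constant factor. No learner that fixes its competitors before the bidding improves the uniform convergence bound by more than a constant factor. The gap between the two is a factor of $n$ in sample complexity. The saving disappears if there is no history, or if bidders are arbitrarily correlated.

**Correlated bidders** BPS leave learning with correlated bidders open. Their example of correlation is a painting that may be a forgery. We treat every such model in which bidders are independent given one of $k$ hidden states. With $b$ bids per bidder, our regret against all $\boldsymbol f$-VCG auctions is $O(H\sqrt{n\ln k}+nH\sqrt{kb\ln b/K})$. Both terms are tight for bounded $b$.

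**Related work** Generalization bounds for auction classes (Morgenstern and Roughgarden 2016; Balcan, Sandholm, and Vitercik 2023) scale with the largest possible total revenue. Ours scale with the largest single payment. Guarantees of that kind are known without any history for unlimited supply, where revenue is a sum of terms that each depend on one bidder (Balcan et al. 2005; Blum and Hartline 2005). For limited supply, the within-instance guarantee of Balcan, Prasad, and Sandholm (2021) degrades with a measure of how unevenly the market splits. Ours has no such term. Earlier single-sample auctions (Dhangwatnotai, Roughgarden, and Yan 2015; Goldner and Karlin 2016) obtain constant fractions of optimal revenue under regularity assumptions. In structured prediction, London, Huang, and Getoor (2016) generalize from one large example under a stability condition that VCG prices need not satisfy.

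Several of our tools come from elsewhere. We use exponential weights (Freund and Schapire 1997) and adapt online-to-batch conversion (Cesa-Bianchi, Conconi, and Gentile 2004). Exchanging real and sampled valuations is standard in single-sample prophet inequalities (Dütting et al. 2024; Cristi and Zhang 2026). Our treatment of infinite classes simulates the future, as in random playout (Rakhlin, Shamir, and Sridharan 2012). Voitovych et al. (2026) showed that simulators make VC classes learnable on dependent data.

For correlated bidders, Fu et al. (2014) use samples when the prior belongs to a known finite family, under interim participation constraints. Our family is nonparametric, and identifying its components would require separation assumptions (Gordon et al. 2024). We instead treat labelings of the history as experts, as in multitask learning (Abernethy, Bartlett, and Rakhlin 2007). We combine them by a betting argument in the style of defensive forecasting (Vovk, Takemura, and Shafer 2005).

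## 2 Problem Formulation, Markups, and Learners

There are $n$ bidders who submit XOR bids in $[0,H]$ on bundles of indivisible items. Type spaces are finite, but no bound depends on their size. Let $w(\boldsymbol v)$ be the optimal welfare. Let $S_i^*$ be bidder $i$'s bundle in the efficient allocation, with ties broken by a fixed order on allocations. Her VCG utility and price are
$$u_i(\boldsymbol v)=w(\boldsymbol v)-w(0,\boldsymbol v_{-i}),\qquad p_i(\boldsymbol v)=v_i(S_i^*)-u_i(\boldsymbol v).$$

**Competitors as markups** A *rule* $\boldsymbol f$ gives bidder $i$ a competitor valuation $f_i(\boldsymbol v_{-i})$. The $\boldsymbol f$-VCG auction offers her $S_i^*$ at price $p_i(\boldsymbol v)+r_i^{\boldsymbol f}(\boldsymbol v_{-i})$, where
$$r_i^{\boldsymbol f}(\boldsymbol v_{-i})=u_i(f_i(\boldsymbol v_{-i}),\boldsymbol v_{-i})$$
is the *markup*. Any markup $r\ge0$ is induced by a competitor who bids $w(0,\boldsymbol v_{-i})+r$ for all the items. We therefore choose markups directly, always in $[0,H]$. A markup that ignores $v_i$ leaves bidder $i$ with a fixed menu, so the auction is incentive compatible (IC).

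**Bidder behavior and scores** As in the learning model of BPS, bidder $i$ accepts with probability $a(r-u_i(\boldsymbol v))$, where $r-u_i(\boldsymbol v)$ is her overcharge. We assume that $a$ is nonincreasing and equals $1$ on $(-\infty,0]$. Declined bundles go unsold. *Standard* bidders decline every positive overcharge, which makes the auction ex-post individually rational (IR). The expected payment is
$$\mathsf{pay}_i(r,\boldsymbol v)=(p_i(\boldsymbol v)+r)\,a(r-u_i(\boldsymbol v)).$$

A *score* is any function $g_i(r,\boldsymbol v)\in[0,2H]$ such that
$$g_i(r',\boldsymbol v)\ge g_i(r,\boldsymbol v)-(r-r')\quad\text{whenever }r'\le r.\tag{1}$$
Payment is a score. So is $\mathsf{pay}_i+\lambda\mathbf 1[r\le u_i]$ for $\lambda\in[0,H]$, which puts a cost $\lambda$ on each overcharge. For $\boldsymbol v\sim D$, let $\mathsf{Val}$ be an auction's expected total score, and let $\mathsf{OPT}(\mathcal F)=\sup_{\boldsymbol f\in\mathcal F}\mathsf{Val}(\boldsymbol f)$.

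**Learners** A learner sees independent past profiles from the unknown $D$ and then runs an auction on a fresh *live* profile. Its value is averaged over the history, the live profile, and its own coins. Its *regret* is $\mathsf{OPT}(\mathcal F)$ minus its value.

A rule is *static* if each $f_i$ is constant. A learner is static if it always outputs a static rule, which need not lie in $\mathcal F$. The pseudodimension of $\mathcal F$ is the VC dimension of the functions $(i,\boldsymbol v_{-i},s)\mapsto\mathbf 1[r_i^{\boldsymbol f}(\boldsymbol v_{-i})\ge s]$.

## 3 Learning Competition from One Past Auction

In this section $D=D_1\times\cdots\times D_n$ and the score is arbitrary.

### From Online Policies to Truthful Auctions

Imagine that bidders take turns, in cyclic order, writing fresh bids on a tape. Any $n$ consecutive entries then form a market. Formally, let $T=nK$ and let $i(s)\in[n]$ satisfy $i(s)\equiv s\pmod n$. A *tape* is a sequence $x=(x_s)_{2-n\le s\le T}$ of independent types with $x_s\sim D_{i(s)}$.

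Round $t\in[T]$ has *context* $c_t=(x_{t-n+1},\dots,x_{t-1})$, which holds one type for each bidder other than $i(t)$. Its reward function is
$$G_t(r)=g_{i(t)}\big(r,(x_t,c_t)\big).$$
Write $r_t^{\boldsymbol f}=r_{i(t)}^{\boldsymbol f}(c_t)$. Each window has law $D$ and each bidder has $K$ rounds, so
$$\mathbb E\sum_t G_t(r_t^{\boldsymbol f})=K\,\mathsf{Val}(\boldsymbol f).\tag{2}$$

An *online policy* chooses a markup $r_t$ from $(x_s)_{s<t}$ and from randomness independent of the tape. For each bidder separately, our auction builds a fictitious past that ends in the live market.

**Lemma 3.1.** *For every online policy there is a learner that uses $K$ past profiles, runs an $\boldsymbol f$-VCG auction, and has value $\frac1K\mathbb E\sum_tG_t(r_t)$.*

*Proof.* Compute bidder $i$'s markup as follows.

1. Draw $t$ uniformly from the $K$ rounds with $i(t)=i$.
2. Write the live bids $\boldsymbol v_{-i}$ in positions $t-n+1,\dots,t-1$.
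3. Fill positions $2-n,\dots,t-n$ with past types of the corresponding bidders, using no entry of the history twice.
4. Run the policy on this partial tape and use $r_t$.

Step 3 fills $t-1<nK$ consecutive positions, so it needs at most $K$ types per bidder. No step reads $v_i$, so the result is an $\boldsymbol f$-VCG auction.

For the analysis, put $v_i$ in position $t$. By independence, the entries up to $t$ have the law of a true tape. Bidder $i$'s expected score is therefore $\frac1K\sum_{t:i(t)=i}\mathbb E\,G_t(r_t)$. Summing over $i$ proves the claim. □

For example, take four bidders and one past profile $\boldsymbol v'$. To price bidder 3, the policy first practices on bidder 1 in the market $(v_1,v_2',v_3',v_4)$. It then practices on bidder 2 in the market $(v_1,v_2,v_3',v_4)$.

Different bidders are priced from different tapes, and no single run of the policy produces all of their markups. This causes no conflict, because in an $\boldsymbol f$-VCG auction one bidder's markup does not affect any other bidder's offer.

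### Learning Guarantees

**Theorem 3.2.** *Let $\mathcal F$ be finite, $K\ge1$, and $\varepsilon>0$. Some $\boldsymbol f$-VCG learner with $K$ past profiles has, for every product distribution,*
$$\mathsf{Val}\ge(1-\varepsilon)\mathsf{OPT}(\mathcal F)-\frac{H\ln|\mathcal F|}{\varepsilon K}.$$
*For $\varepsilon=\sqrt{\ln|\mathcal F|/(2nK)}$, its regret is at most $H\sqrt{8n\ln|\mathcal F|/K}$.*

*Proof.* Give each rule weight $1/|\mathcal F|$. In round $t$, follow a rule drawn in proportion to the weights. Then multiply the weight of each $\boldsymbol f$ by $(1+2\varepsilon)^{G_t(r_t^{\boldsymbol f})/(2H)}$.

Let $\bar G_t$ be the reward averaged over the draw. Since $(1+2\varepsilon)^y\le1+2\varepsilon y$ for $y\in[0,1]$, the total weight grows by a factor of at most $e^{\varepsilon\bar G_t/H}$. The final total is at least the final weight of any one rule. Using $\ln(1+2\varepsilon)\ge2\varepsilon-2\varepsilon^2$, we get
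$$\sum_t\bar G_t\ge(1-\varepsilon)\sum_tG_t(r_t^{\boldsymbol f})-\frac H\varepsilon\ln|\mathcal F|.\tag{3}$$
Now apply (2) and Lemma 3.1. The regret bound uses $\mathsf{OPT}(\mathcal F)\le2nH$. □

Thus one past auction yields a $1-2\varepsilon$ fraction of $\mathsf{OPT}(\mathcal F)$ as soon as $\mathsf{OPT}(\mathcal F)\ge H\ln|\mathcal F|/\varepsilon^2$.

Infinite classes need a further argument. Finite pseudodimension does not imply online learnability, and consecutive contexts share almost all of their bids. We use a second batch of history to simulate the future of the tape.

**Theorem 3.3.** *Let $\mathcal F$ have pseudodimension $d\ge1$, and let $\varepsilon\in(0,1]$. Some $\boldsymbol f$-VCG learner with $2K$ past profiles has, for every product distribution,*
$$\mathsf{Val}\ge(1-\varepsilon)\mathsf{OPT}(\mathcal F)-\frac{Hd\ln(n^2K^2+1)}{\varepsilon K}-\frac HK.$$
*For a suitable $\varepsilon$, its regret is $O\big(H\sqrt{nd\ln(2nK)/K}\big)$.*

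*Proof sketch.* After rounding, $\mathcal F$ produces at most $(T^2+1)^d$ markup sequences on any tape. In each round we complete the tape by simulation and count these sequences to obtain a prior on the next markup. Each completed tape has the law of a true tape. So the expected cost of this prior for a fixed rule is the same as if the future had been known. The full proof is in App. A. □

Both learners charge at most the markup of some member of $\mathcal F$. Hence, if no member overcharges by more than $\kappa$, neither does the learned auction. If such overcharges are always accepted, the learned auction is exactly efficient.

### Computational Considerations

A round of the policy in Theorem 3.2 evaluates each rule once and solves $|\mathcal F|+2$ winner determination problems. Each markup therefore takes $O(nK|\mathcal F|)$ calls to a winner determination oracle, and bidders can be processed in parallel. The learners of Theorems 3.3 and 5.2 enumerate exponentially many objects, so those results concern data requirements only.

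## 4 The Value of Instance Adaptivity

Here bidders are standard and the score is revenue. A *truthful learner* may output any mechanism that is IC and IR in expectation over its own coins. It need not use the efficient allocation. Full proofs are in App. B.

**Theorem 4.1.** *For $1\le d\le n$ and $K\ge1$, there is a class of $2^d$ static rules against which every truthful learner with $K$ past profiles has regret $\Omega(H\sqrt{nd/K})$ on some product distribution.*

So Theorem 3.2 is optimal. The next result shows that it could not have been achieved without instance adaptivity, even against a static benchmark.

**Theorem 4.2.** *For $n\ge3$ and $d,K\ge1$, there is a class of $2^d$ static rules against which every static learner with $K$ past profiles has regret $\Omega\big(nH\min\{1,\sqrt{d/K}\}\big)$ on some product distribution.*

*Proof sketch.* One bidder's type sets the VCG prices of about half the market. The best static competitors depend on the distribution of that type, and each past auction contains only one draw of it. □

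Theorem 4.2 covers every method that selects a member of the class, including empirical revenue maximization. For small $\varepsilon$, such methods need $\Omega(d/\varepsilon^2)$ past auctions to reach regret $\varepsilon nH$. The learner of Theorem 3.2 needs at most $\lceil 8d/(\varepsilon^2n)\rceil$.

Both the history and the independence assumption are needed.

**Theorem 4.3.** *For $n\ge2$ there is a class of two rules against which every truthful learner has (i) regret $\Omega(nH)$ on some product distribution if it has no history, and (ii) regret $\Omega(nH/\sqrt K)$ on some correlated distribution if it has $K\ge1$ past profiles.*

## 5 Learning Competition for Correlated Bidders

Suppose bidders are independent given a hidden state $\theta$. If the history shares the state of the live auction, Section 3 applies conditionally on $\theta$. We now treat the harder case in which each auction draws its own state and no state is ever observed.

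Let $D=\sum_{\theta=1}^k\gamma_\theta\,D_1^\theta\times\cdots\times D_n^\theta$, with unknown weights and components. As in BPS, bidder $i$ bids on a fixed set $B_i$ of at most $b$ bundles, where $b\ge2$. Our benchmark knows both $D$ and the live state:
$$\mathsf{OPT}^{\mathsf{state}}=\sum_i\mathbb E\Big[\sup_r\mathbb E[\mathsf{pay}_i(r,\boldsymbol v)\mid\theta,\boldsymbol v_{-i}]\Big].$$
It is at least the revenue of every $\boldsymbol f$-VCG auction.

We can no longer splice profiles, since they may come from different states. Instead, we forecast each bidder's type in a way that is accurate at all prices at once. For a class $\mathcal G$ of $[0,1]$-valued *tests* and a signed measure $\mu$, write $\|\mu\|=\sup_{g\in\mathcal G}|\mu(g)|$.

**Lemma 5.1.** *In each round $t$, let an outcome be drawn from a finite set with unknown conditional law $P_t$ given the past. Each round has a known class of tests, and each of $M$ experts $z$ announces a distribution $Q_t^z$ before the draw. There are forecasts $\hat P_t$, also made before the draw, such that for every $z$,*
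$$\mathbb E\sum_t\|\hat P_t-P_t\|^2\le16\ln M+10\,\mathbb E\sum_t\|Q_t^z-P_t\|^2.$$

**Theorem 5.2.** *Some $\boldsymbol f$-VCG learner with $2K$ past profiles has, for every mixture of $k$ product distributions, expected revenue at least*
$$\mathsf{OPT}^{\mathsf{state}}-O\Big(H\sqrt{n\ln k}+nH\sqrt{kb\ln b/K}\Big).$$

*Proof sketch.* Each labeling of the profiles by states is an expert, which forecasts a bid from past bids with the same label. Competing with the true labeling in Lemma 5.1 costs $O(\ln k)$ per auction, and that cost is spread over $n$ bids. Full proofs for this section are in App. C. □

Once $n\ge\ln k/\varepsilon^2$, error $O(\varepsilon H)$ per bidder therefore takes $O(kb\ln b/\varepsilon^2)$ past auctions. Apart from confidence terms, this is $k$ times the bound of BPS for independent bidders.

**Theorem 5.3.** *Let $2\le k\le2^{n-1}$ and $K\ge1$. For every truthful learner with $K$ past profiles, there is a mixture of at most $k$ product distributions of single-minded bidders on which it earns*
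$$\Omega\Big(H\sqrt{n\ln k}+nH\min\{1,\sqrt{k/K}\}\Big)$$
*less than the best $\boldsymbol f$-VCG auction.*

## 6 Conclusions and Future Research

Choosing competitors after the other bids are revealed reduces the history needed to match a class of rules by a factor of $n$. The other bids also reveal enough about a hidden state to set nearly optimal prices, even when the state cannot be identified.

Our guarantees hold in expectation over the history, and they price overcharge frequency rather than cap it. It remains open how much of the saving survives under high-probability guarantees or hard frequency caps. We also do not know whether Theorem 5.2 holds without the factor $b\ln b$, or with a polynomial-time learner.

## A Omitted Proof From Section 3

*Proof of Theorem 3.3.* Round markups down to multiples of $H/T$. By (1), this costs any rule at most $H$ over the whole tape.

For a tape $\omega$, let $\alpha^{\boldsymbol f}(\omega)$ be the sequence of $T$ rounded markups of $\boldsymbol f$, and let $\Pi(\omega)=\{\alpha^{\boldsymbol f}(\omega):\boldsymbol f\in\mathcal F\}$. Each sequence is determined by $T^2$ threshold comparisons, so Sauer's lemma gives $|\Pi(\omega)|\le(T^2+1)^d$. Let $\mu_\omega$ be the uniform distribution on $\Pi(\omega)$.

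*The prior.* Use $K$ of the past profiles to form $y_1,\dots,y_T$ with $y_s\sim D_{i(s)}$. These are the policy's auxiliary randomness, independent of the tape $x$. Let $\omega^t$ agree with $x$ before position $t$ and with $y$ from position $t$ on. Then $\omega^t$ is known in round $t$, has the same law as $x$, and has the same contexts $c_1,\dots,c_t$ as $x$. In particular, $\Pi(\omega^t)$ and $\Pi(x)$ have the same prefixes of every length up to $t$. For such prefixes define
$$q_t(\alpha_t\mid\alpha_{<t})=\mu_{\omega^t}(\alpha_t\mid\alpha_{<t}).$$

*The policy.* Maintain weights on prefixes, starting with weight $1$ on the empty prefix. In round $t$, split the weight of each prefix among its extensions according to $q_t$. Draw an extension in proportion to its weight and play its last entry. Then multiply the weight of each extension by $(1+2\varepsilon)^{G_t(\alpha_t)/(2H)}$.

Splitting preserves total weight. Fix $\boldsymbol f$ and let $\alpha^*=\alpha^{\boldsymbol f}(x)$. The argument for (3) gives
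$$\sum_t\bar G_t\ge(1-\varepsilon)\sum_tG_t(\alpha_t^*)-\frac H\varepsilon L,\qquad L=-\sum_t\ln q_t(\alpha_t^*\mid\alpha_{<t}^*).$$

*The cost of the prior.* Put $\Lambda_t(\omega)=-\ln\mu_\omega\big(\alpha_t^{\boldsymbol f}(\omega)\mid\alpha_{<t}^{\boldsymbol f}(\omega)\big)$. Since $\alpha_{\le t}^{\boldsymbol f}(\omega^t)=\alpha_{\le t}^*$, we have $L=\sum_t\Lambda_t(\omega^t)$. Equality of laws and the chain rule give
$$\mathbb EL=\sum_t\mathbb E\Lambda_t(x)=\mathbb E\ln|\Pi(x)|\le d\ln(T^2+1).$$
Apply (2) and Lemma 3.1 with the other $K$ profiles, and take the supremum over $\boldsymbol f$. For the regret bound, take $\varepsilon=\min\{1,\sqrt{d\ln(T^2+1)/T}\}$. When the minimum is $1$, use the trivial bound $2nH$. □

## B Omitted Proofs From Section 4

We use bids of constant size, and rescaling gives general $H$. In each proof the instance is random, so an average regret bound holds for at least one instance.

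For $\sigma\in\{\pm1\}$ and $\varepsilon\le1/2$, a *$\sigma$-coin* equals $2$ with probability $(1+\sigma\varepsilon)/2$ and equals $1$ otherwise. The two coins have KL divergence $\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$.

Say that data *hide* a uniform sign $\sigma$ if their laws under its two values have divergence at most $1/2$. By Pinsker's inequality, any guess of $\sigma$ from such data is wrong with probability at least $1/4$.

**Lemma B.1.** *Let a bidder's value for one item be a $\sigma$-coin. The optimal mechanism given $\sigma$ posts price $2$ if $\sigma=1$ and price $1$ otherwise. Suppose an IC and IR mechanism is chosen from data that hide $\sigma$ and are independent of her value given $\sigma$. Then it earns at least $\varepsilon/4$ less on average.*

*Proof.* Let $\beta$ be the probability that the low type is served. By IR she pays at most $\beta$. By IC the high type pays at most $2(1-\beta)+\beta$. Revenue is thus at most $1+\sigma\varepsilon(1-\beta)$, and the stated prices attain the maximum of this expression. The loss is at least $\varepsilon\beta$ if $\sigma=1$ and at least $\varepsilon(1-\beta)$ otherwise. On average, this is $\varepsilon$ times the error probability of guessing $\sigma=-1$ with probability $\beta$. □

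If each bidder wants only her own private item, a competitor who bids $r$ for that item implements the posted price $r$.

*Proof of Theorem 4.1.* Use private items. Form $d$ groups of $s=\lfloor n/d\rfloor$ bidders, and give any remaining bidders value zero. Values in group $j$ are $\sigma_j$-coins, with independent uniform signs and $\varepsilon^2=1/(6(K+1)s)$. The class consists of the $2^d$ ways to give each group a price in $\{1,2\}$.

The history and the other live bids contain at most $(K+1)s$ coins from a bidder's group, so they hide its sign. By Lemma B.1, the regret is at least $ds\varepsilon/4=\Omega(\sqrt{nd/K})$. □

*Proof of Theorem 4.2.* Let $s=\lfloor(n-1)/2\rfloor$. The items are $z_i$, $e_{ij}^0$, and $e_{ij}^1$ for $i\in[s]$ and $j\in[d]$. Any bidder not listed below has value zero.

- *Main bidder $i$* draws $h_i$ uniformly from $\{1,3\}$. For every $j$, she bids $h_i$ on $\{e_{ij}^0\}$ and $h_i+2$ on $\{e_{ij}^1,z_i\}$.
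- *Rival $i$* bids $2$ on $\{z_i\}$.
- The *switch* has a type $(j,\tau)\in[d]\times\{0,1\}$. She bids $3$ on $E_j^\tau$ and $2$ on $E_j^{1-\tau}$, where $E_j^\tau$ contains all $e$-items except $e_{1j}^\tau,\dots,e_{sj}^\tau$.

The index $j$ is uniform, and $\Pr[\tau=1\mid j]=\rho_j=(1+\sigma_j\varepsilon)/2$. The signs are independent and uniform, and $\varepsilon=\min\{1/2,\sqrt{d/(6K)}\}$. Flipping $\sigma_j$ changes the law of the history by divergence at most $3K\varepsilon^2/d\le 1/2$. So the history hides $\sigma_j$, even given the other signs.

*VCG prices.* A main bidder and her rival together contribute at most $h_i+2$ to welfare, and the switch contributes at most $3$. Exactly one allocation attains all these bounds. It gives the switch $E_j^\tau$ and gives main bidder $i$ her bundle containing $e_{ij}^\tau$. Without main bidder $i$, her pair contributes $2$ and the rest is unchanged. Hence $u_i=h_i$, $p_i=2\tau$, and $w(0,\boldsymbol v_{-i})$ does not depend on $\tau$.

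*Static competitors.* Fix any competitor for main bidder $i$. Also fix $j$ and the other main bidders' types. Let $r_0,r_1$ be her markups when $\tau=0,1$. Flipping $\tau$ changes each bid of the switch by $1$, so $|r_0-r_1|\le1$. Her expected payment is
$$(1-\rho_j)\,r_0\Pr[h_i\ge r_0]+\rho_j\,(2+r_1)\Pr[h_i\ge r_1].$$
If $r_1\le1$, then $r_0\le2$ and this is at most $1+2\rho_j$. If $r_1>1$, it is at most $3/2+\rho_j$. The first bound minus the second equals $\sigma_j\varepsilon/2$.

*The class.* There is one static rule for each sign vector. Set $y_j=1$ if $\sigma_j=1$ and $y_j=3$ otherwise. Main bidder $i$'s competitor bids $y_j$ on $\{e_{ij}^0\}$ and $y_j+2$ on $\{e_{ij}^1,z_i\}$, for every $j$.

When the switch has index $j$, any bundle with another index displaces her and costs $3$ in welfare. The markup is therefore $y_j$, which attains the larger of the two bounds above. Each rival's competitor is the rival's own type, and the switch's competitor bids $3$ on every $E_j^\tau$. These bidders then pay their full values, which no learner can exceed.

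Whether $r_1\le1$ is a guess of $\sigma_j$ from data that hide it. Each main bidder thus costs a static learner at least $\frac14\cdot\frac\varepsilon2$, and the regret is at least $s\varepsilon/8$. □

*Proof of Theorem 4.3.* Use private items and values in $\{1,2\}$, and let $\chi(\boldsymbol v)=(-1)^{\sum_iv_i}$. Rule $\boldsymbol f^\sigma$ charges bidder $i$ the value that would make $\chi(\boldsymbol v)=\sigma$, given $\boldsymbol v_{-i}$.

(i) On every profile, one of the two rules earns $\sum_iv_i$. This averages $3n/2$ over uniform profiles. By the revenue bound in the proof of Lemma B.1 with $\varepsilon=0$, a truthful mechanism averages at most $n$. So it has regret at least $n/2$ on some point mass, which is a product distribution.

(ii) Let $D(\boldsymbol v)=2^{-n}(1+\sigma\varepsilon\chi(\boldsymbol v))$, with $\sigma$ uniform and $\varepsilon^2=1/(6K)$. The history depends on $\sigma$ only through $K$ parities, and $\boldsymbol v_{-i}$ is uniform, so together they hide $\sigma$. Given $\boldsymbol v_{-i}$, the value $v_i$ is a coin whose sign is $\sigma$ times a known sign. Rule $\boldsymbol f^\sigma$ posts its optimal price. Lemma B.1 gives regret at least $n\varepsilon/4$. □

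## C Omitted Proofs From Section 5

*Proof of Lemma 5.1.* Give each expert weight $W_z=1/M$. In each round, forecast a distribution
$$\hat P\in\operatorname*{argmin}_P\sum_zW_z\|P-Q^z\|^2.$$
Let $\rho_z=\|Q^z-\hat P\|\le1$. The seminorm is the support function of the closed convex hull $\mathcal C$ of $\mathcal G\cup-\mathcal G$. The subgradient optimality condition on the simplex therefore supplies $g_z\in\mathcal C$ with $(Q^z-\hat P)(g_z)=\rho_z$ and
$$\sum_zW_z\rho_z\big(g_z(x)-\hat P(g_z)\big)\le0\quad\text{for every outcome }x.\tag{4}$$

On seeing $x$, multiply $W_z$ by $1+Y_z$, where $Y_z=\frac{\rho_z}2\big(g_z(x)-\hat P(g_z)\big)$. Functions in $\mathcal C$ have oscillation at most $1$, so $|Y_z|\le\rho_z/2\le1/2$. By (4), the total weight never increases. Hence $\sum_t\ln(1+Y_{z,t})\le\ln M$ for each $z$.

Let $\delta_z=\|Q^z-P_t\|$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\mathbb E[\ln(1+Y_z)\mid\text{past}]\ge\frac{\rho_z(\rho_z-\delta_z)}2-\frac{\rho_z^2}4\ge\frac{\rho_z^2}8-\frac{\delta_z^2}2.$$
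So $\mathbb E\sum_t\rho_{z,t}^2\le8\ln M+4\,\mathbb E\sum_t\delta_{z,t}^2$. The lemma follows from $\|\hat P_t-P_t\|^2\le2\rho_{z,t}^2+2\delta_{z,t}^2$. □

For bidder $i$, take as tests the functions $v_i\mapsto\mathsf{pay}_i(r,(v_i,\boldsymbol v_{-i}))/(2H)$, over all $r$ and all $\boldsymbol v_{-i}$.

**Lemma C.1.** *Let $P_N$ be the empirical distribution of $N$ independent draws from $P$, or an arbitrary distribution if $N=0$. Then $\mathbb E\|P_N-P\|^2\le Cb\ln b/(N+1)$ for an absolute constant $C$.*

*Proof.* The bids $\boldsymbol v_{-i}$ determine a VCG price $p(S)$ for each $S\in B_i\cup\{\emptyset\}$, with $p(\emptyset)=0$, and a tie-breaking order on these bundles. Bidder $i$ receives the first maximizer $S^*$ of $v_i(S)-p(S)$.

Write $a(o)=\int_0^1\mathbf 1[a(o)>\xi]\,d\xi$. Since $a$ is nonincreasing, every test is an average of $[0,1]$-valued functions of the form
$$\frac{p(S^*)+r}{2H}\,\mathbf 1\big[r+p(S^*)-v_i(S^*)\in I\big],$$
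where $I$ is an open or closed left half-line. It suffices to bound deviations for these functions.

Fix $q$ pairs, each consisting of a type and a threshold. The comparisons of such a function with these thresholds are determined by the tie-breaking order, whether $I$ is open, and the signs of $O(qb^2)$ affine functions of at most $b+2$ parameters. The parameters are the prices, $r$, and the endpoint of $I$. Shattering thus requires $2^q\le2(b+1)!\,O(qb^2)^{b+2}$, so the pseudodimension is $O(b\ln b)$.

For a $[0,1]$-valued class of pseudodimension $d$, the uniform deviation is $O(\sqrt{(d+t)/N})$ with probability at least $1-e^{-t}$, for every $t>0$ (Li, Long, and Srinivasan 2001). Integrating this tail proves the claim for $N\ge1$. For $N=0$, the deviation is at most $1$. □

*Proof of Theorem 5.2.* Consider $2K$ profiles. Create $T=nK$ rounds $(\ell,i)$, for $K<\ell\le2K$ and $i\in[n]$, in lexicographic order. The outcome of a round is $v_i^{(\ell)}$, and its tests are those of bidder $i$.

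Each labeling $z\in[k]^{2K}$ is an expert. In round $(\ell,i)$, it announces the empirical distribution of bidder $i$'s types in those of the first $K$ profiles that it labels $z_\ell$.

Condition on the true states $z^*$ and on the first $K$ profiles. The outcome of round $(\ell,i)$ then has conditional law $P_t=D_i^{z_\ell^*}$, and Lemma 5.1 applies with expert $z^*$. The number $N_\theta$ of the first $K$ profiles in state $\theta$ is binomial, so $\gamma_\theta\,\mathbb E[1/(N_\theta+1)]\le1/(K+1)$. By Lemma C.1, the unconditional mean squared error of $z^*$ is at most $Ckb\ln b/K$ in each round. Therefore
$$\frac1T\,\mathbb E\sum_t\|\hat P_t-P_t\|^2\le\frac{32\ln k}n+\frac{10Ckb\ln b}K=:\Delta^2.\tag{5}$$

The learner draws $\ell$ uniformly from $\{K+1,\dots,2K\}$ and replaces profile $\ell$ with the live profile. For bidder $i$, it computes the forecast $\hat P$ of round $(\ell,i)$, which does not read $v_i$. It then chooses the markup that maximizes $\mathbb E_{x\sim\hat P}\,\mathsf{pay}_i(r,(x,\boldsymbol v_{-i}))$, up to an arbitrarily small error. This is an $\boldsymbol f$-VCG auction.

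Given the live state $\theta$, the history, $\ell$, and $\boldsymbol v_{-i}$, the type $v_i$ has law $D_i^\theta$. The forecast estimates the revenue of every markup to within $2H\|\hat P-D_i^\theta\|$. The loss on bidder $i$ is at most twice this amount. By (5) and the Cauchy–Schwarz inequality, the total expected loss is at most $4Hn\Delta$. □

*Proof of Theorem 5.3.* It suffices to prove each term separately. Use private items. Bidder $n$ has an arbitrarily small value that encodes a signal, so revenue from her is negligible.

*First term.* Let $d=\lfloor\log_2k\rfloor$. Among the other bidders, form $d$ groups of size $s=\lfloor(n-1)/d\rfloor$, and give the rest value zero. Draw a uniformly random map $\phi:[2K]\to\{\pm1\}^d$. The signal $y$ is uniform on $[2K]$, and the state is $\theta=\phi(y)$. Values in group $j$ are $\theta_j$-coins with $\varepsilon^2=1/(6s)$.

For each $\phi$, this is a mixture of at most $k$ product distributions. An $\boldsymbol f$-VCG auction that knows $\phi$ posts the optimal prices for the state. With probability at least $1/2$, the live signal does not appear in the history. In that case $\theta$ is uniform and independent of the history, and the other $s-1$ bids in a group hide its sign. Otherwise the learner still cannot beat the optimal prices. Lemma B.1 gives a loss of at least $ds\varepsilon/8=\Omega(\sqrt{n\ln k})$.

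*Second term.* Let the signal be the state itself, uniform on $[k]$. In state $\theta$, the value of each bidder $i<n$ is a $\sigma_{i\theta}$-coin. The signs are independent and uniform, and $\varepsilon=\min\{1/2,\sqrt{k/(6K)}\}$. Again an $\boldsymbol f$-VCG auction can post the optimal prices.

Flipping $\sigma_{i\theta}$ changes the law of the history by divergence at most $3K\varepsilon^2/k\le1/2$, and it does not affect the law of $\boldsymbol v_{-i}$. Lemma B.1 gives a loss of at least $(n-1)\varepsilon/4$. □
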